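# A Trichotomy for Learning Probabilistic Circuits from Hard and Soft Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to learn a probabilistic circuit, that is, a causal Bayesian network over a finite alphabet, when every wire can be manipulated but only the output is observed. Angluin, Aspnes, Chen, Eisenstat and Reyzin showed that Boolean circuits of constant fan-in and logarithmic depth are learnable in polynomial time from value injections (hard interventions). For larger alphabets they showed that their method fails and proposed function injections, leaving polynomial-time learnability open.

We settle this question for both kinds of query, as part of a classification of all finite sets of allowed injections. An explicit algebraic criterion divides these sets into three classes. In the first, all such circuits on $n$ wires are learnable to accuracy $\varepsilon$ in time $\mathrm{poly}(n)\cdot\tilde O(\varepsilon^{-2})$. In the second, circuits without shortcut edges, including all layered circuits, are learnable in polynomial time, but the rate $\varepsilon^{-2}$ is unattainable unless NP = RP. In the third, learning is NP-hard at fan-in two and constant accuracy.

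In particular, learning from value injections is NP-hard on three symbols, while function injections allow efficient learning on every fixed alphabet. Assuming NP ≠ RP, a group of permutations suffices exactly when it is transitive on unordered pairs, and the least number of soft interventions that makes learning efficient on $s$ symbols is exactly $s-2$.

## 1 Introduction

Probabilistic circuits model systems, such as gene regulatory networks, whose components are easier to manipulate than to measure. A probabilistic circuit is a directed acyclic graph whose nodes, called wires, take values in a finite alphabet. Each wire has a gate, which specifies its distribution given the values of its parents. The circuit is thus a causal Bayesian network without hidden confounders [14]. An experiment manipulates some wires and reports the value of a single output wire. The learner must find a model that predicts the output distribution of every experiment.

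The simplest manipulation is a *value injection*, which fixes a wire to a chosen symbol. Learning from value injections was introduced for deterministic circuits in [4] and extended to probabilistic circuits by Angluin, Aspnes, Chen, Eisenstat and Reyzin [2]. They gave a polynomial-time algorithm for Boolean circuits of constant fan-in and logarithmic depth. It relies on *test paths*, which are experiments that fix all wires outside one path to the output.

They also showed that test paths can miss the effect of a wire entirely once the alphabet has three symbols. To restore them, they introduced *function injections*, which pass the value of a wire through a chosen map. To our knowledge, neither a polynomial-time algorithm nor a hardness result has been published for probabilistic circuits of logarithmic depth over a fixed non-Boolean alphabet, under either kind of query.

The following example shows why one should also consider the cases between these two. A biologist studies a layered regulatory network in which each gene has a low, medium or high expression level, and only a reporter gene is visible. She can clamp any gene at any level, and can afford to develop one more tool. One candidate lowers the level of a gene by one step. Another turns medium into low and leaves high alone. Our results show that these choices lead to three different complexities. With clamping alone her problem is NP-hard. The first tool makes it polynomial, but at a worse rate than $\varepsilon^{-2}$. The second achieves the rate $\varepsilon^{-2}$.

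In this work we give such an answer for every finite set of tools, deterministic or random.

### 1.1 Our Contributions

Let $n$ be the number of wires and $D$ the depth. We call a learner *efficient* if, for each fixed fan-in, it runs in time $\mathrm{poly}(n,2^D,1/\varepsilon)$. At logarithmic depth this is polynomial time. It has the *parametric rate* if its time is $\mathrm{poly}(n,2^D)\,\varepsilon^{-2}\,\mathrm{polylog}(1/\varepsilon)$.

Informally, a set of injections is *revealing* if, with its help, any change in a wire that two identical children can detect together can also be detected by one of them. It is *uniformly revealing* if this costs only a constant factor in the size of the effect. Sec. 2 gives the definitions. The table summarizes our results, with the negative entries assuming NP ≠ RP.

| Injection set | Shortcut-free circuits | All circuits |
|---|---|---|
| Uniformly revealing | Parametric rate | Parametric rate |
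| Revealing, but not uniformly | Efficient; no parametric rate | No parametric rate; efficiency left open |
| Not revealing | NP-hard | NP-hard |

**Learning Algorithm**: We give a nonadaptive algorithm, PATH-ALG, that achieves all the positive entries without knowing the graph (Theorem 3.1). It extends the guarantee of [2] from two symbols to every fixed alphabet. The main step is a test path lemma with a Hölder exponent that does not deteriorate with depth.

**Lower Bounds**: If the injection set is not revealing, then learning is NP-hard even when the graph is known and the hypothesis has arbitrary form (Theorem 4.1). For nonadaptive learners the same construction gives an unconditional bound of $2^{n^{\Omega(1)}}$ queries. If the set is not uniformly revealing, then attaining the parametric rate is NP-hard (Theorem 4.2).

**Natural Injection Sets**: We evaluate the criterion for value injection, function injection and every permutation group, and we find the least number of injections needed (Theorem 5.1). The Boolean alphabet is the only one on which value injections suffice.

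### 1.2 Related Work

The closest work is [2]. Our algorithm follows the outline of Circuit Builder [4], as adapted in [2]: query a universal set of experiments, discard inconsistent gates, and assemble a circuit from the rest. Test path lemmas for Boolean value injection and for function injection appear in [2], and the uniform case of our Lemma B.4 follows their pattern. The counterexamples in [2] already use two children that together detect what neither detects alone. Our splitter gadget generalizes that idea. We compose it along a formula, as in the secret sharing scheme of Benaloh and Leichter [10]. Circuits that keep secrets under tampering are studied in a different model in [12].

Earlier hardness results concern deep circuits [2, 4] or alphabets of polynomial size [3]. Our use of a gap problem to attenuate a signal follows the hardness argument for deep Boolean circuits in [2]. Shortcut-free circuits, also called transitively reduced, are treated in [2, 3]. Value injection has also been studied for independent cascade networks [5]. Acharya et al. [1] and Bello and Honorio [9] learn causal Bayesian networks from interventions when internal variables can be observed, which removes the need to carry a signal to the output.

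## 2 Model and Preliminaries

**Probabilistic Circuits**: The alphabet is $\Sigma=\{0,\dots,s-1\}$, with $s\ge2$. A circuit $C$ is a directed acyclic graph on $n$ wires, one of which is the output. Each wire $w$ has a gate, consisting of a distribution on $\Sigma$, called a *row*, for each assignment to its parents $\mathbf{Pa}(w)$. The circuit has fan-in $k$ if no wire has more than $k$ parents, and depth $D$ if no directed path has more than $D$ edges. An edge $u\to v$ is a *shortcut* if there is another directed path from $u$ to $v$. Layered circuits are shortcut-free.

**Injections and Experiments**: A *channel* is a stochastic matrix acting on distributions over $\Sigma$. An *injection set* $\mathcal M$ is a finite set of channels with rational entries that contains the identity and the $s$ constant maps. We call its other members *soft*. Value injection has no soft channels. Function injection allows all maps $\Sigma\to\Sigma$.

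An experiment $\varphi\in\mathcal M^n$ assigns a channel to each wire. In topological order, each wire $w$ draws a symbol from its gate and passes it through $\varphi_w$. The result is the value of $w$, which all its children read. All random choices are independent. We say that $\varphi$ *fixes* $w$ if $\varphi_w$ is a constant map. We write $\varphi[w\leftarrow m]$ for $\varphi$ with the channel at $w$ replaced by $m$, and identify a symbol with its constant map.

**Learning**: A query $\varphi$ returns one independent sample of the output value. A learner has accuracy $\varepsilon$ if, with probability at least $2/3$, its hypothesis predicts the output distribution of every $\varphi\in\mathcal M^n$ within total variation distance $\varepsilon$. It is *nonadaptive* if its queries do not depend on earlier answers.

**Model Assumptions**:

1. The alphabet and $\mathcal M$ are fixed. Constants hidden by $O(\cdot)$, $\Omega(\cdot)$ and $\lesssim$ may depend on them.
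2. The learner knows the wires, the output, and bounds $k,D\ge1$. Our algorithm knows nothing else, and assumes no lower bound on probabilities or effect sizes.

**Preliminaries**: Let $\delta_a$ be the point mass at $a$, and let $V=\{\nu\in\mathbb R^\Sigma:\sum_a\nu(a)=0\}$. Channels map $V$ into $V$ and do not increase the $\ell_1$ norm. Constant maps send $V$ to zero. For $\nu\in V$ and $f\in\mathbb R^\Sigma$, put
$$N_\nu(f)=\max_{m\in\mathcal M}|\langle f,m\nu\rangle|.$$
This is a seminorm in each of $\nu$ and $f$, and it vanishes when $f$ is constant. Products of functions on $\Sigma$ are taken pointwise.

**Definition 2.1.** The set $\mathcal M$ is *revealing* if $N_\nu(f)=0$ implies $N_\nu(f^2)=0$, for all $\nu\in V$ and $f\in\mathbb R^\Sigma$. It is *uniformly revealing* if there is a constant $K_0$ with $N_\nu(f^2)\le K_0N_\nu(f)$ for all $\nu\in V$ and $f\in[0,1]^\Sigma$.

To interpret this, suppose that the row of a wire changes by $\nu$, and that a child outputs $1$ with probability $f(\sigma)$ on reading $\sigma$. Then $N_\nu(f)$ is the largest change that can be produced in that child. The quantity $N_\nu(f^2)$ is the largest change in the AND of two such children. An affine rescaling of $f$ shows that uniformly revealing sets are revealing.

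Let $L(\nu)=\mathrm{span}\{m\nu:m\in\mathcal M\}$, and let $W(\nu)=L(\nu)^\perp=\{f:N_\nu(f)=0\}$.

**Observation 2.2.** *The following are equivalent: (i) $\mathcal M$ is revealing; (ii) each $W(\nu)$ is the algebra of functions constant on the blocks of some partition of $\Sigma$; (iii) each $L(\nu)$ is spanned by vectors of the form $\delta_a-\delta_b$.*

Indeed, a subspace that contains the constants and is closed under squaring is a unital subalgebra, by polarization. The unital subalgebras of $\mathbb R^\Sigma$ are exactly those in (ii). Taking orthogonal complements gives the equivalence of (ii) and (iii).

## 3 Learning with Revealing Injections

In this section we present PATH-ALG and state its guarantee. For an event $Y\subseteq\Sigma$, let $C(\varphi)$ be the probability that the output lies in $Y$ under $\varphi$. We suppress $Y$ from the notation. The *response vector* of a wire $w$, and the *residual* of a candidate row $p$ at $w$, are
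$$r_{\varphi,w}(\sigma)=C(\varphi[w\leftarrow\sigma]),\qquad \rho(\varphi,w,p)=C(\varphi)-\langle r_{\varphi,w},\varphi_wp\rangle .$$
If $\varphi$ fixes $\mathbf{Pa}(w)$ and $g$ is the corresponding true row, then
$$\rho(\varphi,w,p)=\langle r_{\varphi,w},\varphi_w(g-p)\rangle.\tag{1}$$
The algorithm looks for rows with small residuals. It uses constants $K\ge1$ and $\theta\in(0,1]$ from Lemma B.3, which depend only on $\mathcal M$.

---

**Algorithm 1: PATH-ALG**

INPUT: The wires, the output wire, and $k,D,\varepsilon$.

1. Set $d=(k+1)(D+2)$, $\kappa=(2kK)^{D+1}$ and $\eta=\frac12\big(\frac{\varepsilon}{2n\kappa}\big)^{1/\theta}$.
2. Draw a list $\mathcal U$ of $\lceil|\mathcal M|^d(d\ln(n|\mathcal M|)+\ln6)\rceil$ independent uniform experiments from $\mathcal M^n$.
3. For each $\psi\in\mathcal U$, wire $w$ and $m\in\mathcal M$, query $\psi[w\leftarrow m]$ a total of $\lceil\ln(12\cdot2^sn|\mathcal U||\mathcal M|)/(2\eta^2)\rceil$ times. Let $\hat\rho$ denote residuals computed from the empirical frequencies.
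4. For each wire $w$, set $S$ of at most $k$ other wires, and $z\in\Sigma^S$, search for an *accepted* row. This is a distribution $p$ with $|\hat\rho(\psi[w\leftarrow m],w,p)|\le2\eta$ for all $\psi\in\mathcal U$ that fix $S$ to $z$, all $m\in\mathcal M$, and all events $Y$.
5. Run rounds $0,\dots,D$. In each round, place every unplaced wire $w$ for which some set $S$ of wires placed in earlier rounds has an accepted row for every $z\in\Sigma^S$. Give $w$ these parents and rows.
6. Return the resulting circuit $H$.

---

*Steps 1–3*: With high probability, $\mathcal U$ contains every pattern of channels on every $d$ wires. It therefore reproduces every test path, although the graph is unknown.

*Steps 4–6*: Each search is a linear program in $s$ variables. An accepted row may be far from the true one, and its parent set may be wrong. We show that it nevertheless has a small residual in every experiment that fixes $S$ to $z$, which is enough for $H$ to be accurate.

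The difficulty is to turn the qualitative condition in Definition 2.1 into a bound along a whole path. The Łojasiewicz inequality gives a Hölder bound at one wire. Applying it wire by wire would give the exponent $\theta^D$ and a running time doubly exponential in the depth. Lemma B.3 keeps a single exponent by treating each principal direction of the test path sensitivity at its own scale. The proof of Theorem 3.1 is in Appendix B.

**Theorem 3.1.** *Let $\mathcal M$ be revealing. Then PATH-ALG learns every shortcut-free circuit of fan-in $k$ and depth $D$ to accuracy $\varepsilon$. It makes*
$$2^{O(kD)}\,n\,(n/\varepsilon)^{2/\theta}\log^2(2n)$$
*nonadaptive queries and runs in time $(n2^D)^{O(k)}\varepsilon^{-2/\theta}\,\mathrm{polylog}(1/\varepsilon)$. If $\mathcal M$ is uniformly revealing, then $\theta=1$ and the guarantee also holds for circuits with shortcuts.*

## 4 Lower Bounds for Learning

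The failure of test paths does not by itself rule out a learner that chooses more elaborate experiments adaptively. In this section we show that no such learner is efficient when $\mathcal M$ is not revealing.

We build a shallow circuit that transmits a secret bit only when certain wires carry a satisfying assignment of a formula. Ordinarily a learner could bypass the formula by injecting values into the wires that check it. We prevent this by splitting the secret into shares, every one of which must pass through its own clause.

Both theorems below hold even if the learner is given the graph and may return a hypothesis of any form. The proof of Theorem 4.1 is in Appendix C.

**Theorem 4.1.** *Suppose that $\mathcal M$ is not revealing. Consider learning shortcut-free circuits of fan-in $2$ and depth $O(\log n)$ to accuracy $1/10$.*

*(a) If some learner runs in polynomial time, then NP = RP.*

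*(b) Every nonadaptive learner needs $2^{n^{\Omega(1)}}$ queries.*

If $\mathcal M$ is revealing but not uniformly so, then a single share leaks some information, but much less than a pair of shares carries. This is enough to exclude the parametric rate. The proof of Theorem 4.2 is in Appendix D.

**Theorem 4.2.** *Suppose that $\mathcal M$ is not uniformly revealing. If, for some constant $c$, shortcut-free circuits of fan-in $2$ can be learned to every accuracy $\varepsilon\le1/10$ in time $(n2^D)^c\,\varepsilon^{-2}\log^c(1/\varepsilon)$, then NP = RP.*

## 5 Classification of Natural Injection Sets

We now apply the criterion. The identity and the constant maps are included in every set below. The proof of Theorem 5.1 is in Appendix E.

**Theorem 5.1.**

*(a) Value injection is uniformly revealing for $s=2$ and is not revealing for $s\ge3$.*

*(b) Function injection is uniformly revealing for every $s$. So is the set of maps that take at most two values.*

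*(c) A group of permutations of $\Sigma$ is uniformly revealing if it is transitive on unordered pairs of symbols. Otherwise it is not revealing.*

*(d) Every revealing set has at least $s-2$ soft channels, and some uniformly revealing set has exactly $s-2$.*

*(e) For $s=3$, the set whose only soft channel is $\sigma\mapsto\max(\sigma-1,0)$ is revealing, but not uniformly.*

Parts (a) and (b), with Theorems 3.1 and 4.1, settle the non-Boolean case for both query types of [2], with no restriction on shortcuts. Since every channel is a mixture of maps, a hypothesis learned from function injections also predicts experiments with arbitrary random channels.

By part (c), and assuming NP ≠ RP, additive shifts modulo $s$ allow efficient learning exactly when $s\le3$. The invertible affine maps of a finite field always do. The two tools of the introductory example are those of part (e) and of the construction in part (d).

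## 6 Conclusion

We showed that the complexity of learning a shallow probabilistic circuit from its output is governed by how the allowed injections act on a single wire. Assuming NP ≠ RP, the parametric rate is attainable on general circuits exactly for uniformly revealing sets. Shortcut-free circuits are efficiently learnable exactly for revealing sets.

One entry of the classification remains open. We do not know whether sets that are revealing, but not uniformly, allow efficient learning in the presence of shortcuts. It would also be interesting to find the best exponent of $1/\varepsilon$ for such sets on shortcut-free circuits.

## A Preliminary Lemmas

Besides the inequalities of Hoeffding and Pinsker, we use the following standard results.

**Lemma A.1 (John's theorem [13]).** *For every seminorm $P$ on a real vector space of dimension at most $s$, there is a positive semidefinite quadratic form $Q$ with $\sqrt Q\le P\le\sqrt{sQ}$.*

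For a seminorm, the usual statement is applied to the quotient by its kernel.

**Lemma A.2 (Semialgebraic facts [11]).**

*(a) (Łojasiewicz inequality.) Let $g_1,g_2$ be continuous semialgebraic functions on a compact semialgebraic set. If $g_1$ vanishes wherever $g_2$ does, then $|g_1|\le c|g_2|^\theta$ for some $c>0$ and $\theta\in(0,1]$.*

*(b) A positive semialgebraic function $g$ on $(0,1)$ satisfies $g(\lambda)\ge\lambda^e$ for some integer $e\ge 1$ and all sufficiently small $\lambda$.*

*(c) A nonempty semialgebraic set defined over $\mathbb Q$ contains a point with real algebraic coordinates.*

**Lemma A.3 (PCP theorem with expander-walk amplification [7, 8]).** *From a 3-CNF formula of size $q$, one can compute in polynomial time a list of tests on Boolean variables. The length of the list is a power of two, and each test is the truth table of a function of $O(\log q)$ variables. If the formula is satisfiable, some assignment passes every test. Otherwise every assignment passes at most a $1/q$ fraction of them.*

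## B Proof of Theorem 3.1

Throughout this section $\mathcal M$ is revealing. Lemmas B.1–B.3 concern a single wire. We use them to prove the test path lemma (Lemma B.4), and then analyze the algorithm.

Let $v_0<\dots<v_t$ be the distinct values of $f\in\mathbb R^\Sigma$. The *steps* of $f$ are the pairs $(B_j,h_j)$ with $B_j=\{f\ge v_j\}$ and $h_j=v_j-v_{j-1}$, for $1\le j\le t$. Thus
$$f=v_0+\sum_jh_j\mathbf 1_{B_j}.\tag{2}$$
Moreover, $|f(a)-f(b)|$ is the sum of the heights $h_j$ of the steps that separate $a$ from $b$.

**Lemma B.1.** *There is $\theta\in(0,1]$ such that, for $\|\nu\|_1\le1$ and $\|f\|_\infty\le1$, every step $(B,h)$ of $f$ satisfies*
$$h\,N_\nu(\mathbf 1_B)\lesssim N_\nu(f)^\theta .$$
*If $\mathcal M$ is uniformly revealing, we may take $\theta=1$.*

*Proof.* Fix a nonempty proper subset $B\subset\Sigma$. On the compact set of pairs $(\nu,f)$ in the statement, the function
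$$\Big(\min_Bf-\max_{\Sigma\setminus B}f\Big)_+N_\nu(\mathbf 1_B)$$
is continuous and semialgebraic. It vanishes when $N_\nu(f)=0$: if the first factor is positive, then $\mathbf 1_B$ is a polynomial in $f$, and so lies in the algebra $W(\nu)$. Apply Lemma A.2(a). Since $N_\nu(f)\le1$, the smallest of the exponents obtained for the finitely many sets $B$ works for all of them.

Now let $\mathcal M$ be uniformly revealing. For $f,g\in[0,1]^\Sigma$, the identity $fg=2\big(\frac{f+g}2\big)^2-\frac{f^2+g^2}2$ gives
$$N_\nu(fg)\le2K_0\big(N_\nu(f)+N_\nu(g)\big).$$
Hence $N_\nu(f^i)\lesssim N_\nu(f)$ for $0\le i<s$.

The claimed inequality with $\theta=1$ is invariant under translation and positive scaling of $f$. So assume that $f$ has minimum $0$ and maximum $1$. Its highest step $(B,h)$ has $h\ge1/s$. There is then a smooth function $\chi$, whose first $s$ derivatives are bounded in terms of $s$ alone, that equals $1$ on $f(B)$ and $0$ on $f(\Sigma\setminus B)$.

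Interpolate $\chi$ at the values of $f$ using Newton's formula. A divided difference of order $i$ is at most $\|\chi^{(i)}\|_\infty/i!$ in absolute value, and the nodes lie in $[0,1]$. Therefore $\mathbf 1_B$ is a polynomial in $f$ of degree less than $s$ with bounded coefficients. This gives $hN_\nu(\mathbf 1_B)\lesssim N_\nu(f)$.

The steps of $f-h\mathbf 1_B$ are the remaining steps of $f$, and $N_\nu(f-h\mathbf 1_B)\lesssim N_\nu(f)$. Repeating the argument at most $s-1$ times covers all steps. ∎

We fix this $\theta$ from now on, taking $\theta=1$ in the uniform case.

**Lemma B.2.** *If $B$ lies in the Boolean algebra generated by a nonempty family $\mathcal A$ of subsets of $\Sigma$, then $N_\nu(\mathbf 1_B)\lesssim\max_{A\in\mathcal A}N_\nu(\mathbf 1_A)$ for all $\nu\in V$.*

*Proof.* Both sides are seminorms in $\nu$. If the right side vanishes then so does the left, because $W(\nu)$ is an algebra. In finite dimension this implies the inequality with some constant. There are only finitely many pairs $(\mathcal A,B)$. ∎

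The next lemma has the same exponent in its hypothesis and its conclusion, which is what allows it to be iterated.

**Lemma B.3.** *There is a constant $K\ge1$ with the following property. Let $F,P$ be seminorms on $V$ and let $\Lambda\ge0$. Suppose that*
$$F(\mu)\le\Lambda P(\mu)^\theta\quad\text{whenever }\|\mu\|_1\le1,$$
*and that $f\in\mathbb R^\Sigma$ satisfies $|f(a)-f(b)|\le F(\delta_a-\delta_b)$ for all $a,b$. Then*
$$N_\nu(f)\le K\Lambda\max_{m\in\mathcal M}P(m\nu)^\theta\quad\text{whenever }\|\nu\|_1\le1 .$$

*Proof.* Take $Q$ from Lemma A.1. Diagonalize it as $Q(\mu)=\sum_i\xi_i^2\langle e_i,\mu\rangle^2$, where $e_1,\dots,e_{s-1}$ is an orthonormal basis of $V$ and $\xi_i\ge0$. Write $\bar P=\max_mP(m\nu)$. Since $\xi_i|\langle e_i,\mu\rangle|\le P(\mu)$ for all $\mu$,
$$\xi_iN_\nu(e_i)\le\bar P.\tag{3}$$

Also $\|e_i/\sqrt s\|_1\le1$ and $P(e_i/\sqrt s)\le\xi_i$, so $F(e_i)\le\sqrt s\,\Lambda\xi_i^\theta$. Expanding $\delta_a-\delta_b$ in the basis gives
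$$|f(a)-f(b)|\le\sqrt s\,\Lambda\sum_i\xi_i^\theta\,|e_i(a)-e_i(b)|.\tag{4}$$

Fix a step $(B,h)$ of $f$, and let $a\in B$ and $b\notin B$. The left side of (4) is at least $h$. The sum on the right splits into at most $s^2$ terms, one for each step of each $e_i$ that separates $a$ from $b$. So some $e_i$ has a step $(A_{ab},h')$ that separates $a$ from $b$ and satisfies $h\le s^{5/2}\Lambda\xi_i^\theta h'$. Since $\|e_i\|_\infty\le1$, Lemma B.1 and (3) give
$$h\,N_\nu(\mathbf 1_{A_{ab}})\lesssim\Lambda\xi_i^\theta\,h'N_\nu(\mathbf 1_{A_{ab}})\lesssim\Lambda\big(\xi_iN_\nu(e_i)\big)^\theta\le\Lambda\bar P^\theta .$$

The sets $A_{ab}$ separate each point of $B$ from each point outside $B$. Hence $B$ lies in the Boolean algebra that they generate, and Lemma B.2 gives $hN_\nu(\mathbf 1_B)\lesssim\Lambda\bar P^\theta$. Summing over the steps of $f$ by (2) completes the proof. ∎

Call a wire *relevant* if it has a directed path to the output, possibly of length zero. Every other wire has constant response vectors. For a relevant wire $w$, let $\mathcal T(\varphi,w)$ be the set of experiments $\psi$ such that:

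- every wire other than $w$ that $\varphi$ fixes is fixed to the same symbol by $\psi$; and
- the wires that $\psi$ does not fix all lie on one directed path from $w$ to the output.

**Lemma B.4 (Test paths).** *Suppose that $C$ is shortcut-free or that $\mathcal M$ is uniformly revealing. For every relevant wire $w$, experiment $\varphi$, and $\nu\in V$ with $\|\nu\|_1\le1$,*
$$N_\nu(r_{\varphi,w})\le\kappa\max_{\psi\in\mathcal T(\varphi,w)}N_\nu(r_{\psi,w})^\theta,\qquad\kappa=(2kK)^{D+1}.$$

*Proof.* Let $\kappa_w=1$ for the output. For any other relevant wire let $\kappa_w=2K\sum_u\kappa_u$, where $u$ ranges over its relevant children. At most $k^j$ paths of length $j$ end at the output, so $\kappa_w\le\sum_{j\le D}(2kK)^j\le\kappa$.

We prove the claim with $\kappa_w$ in place of $\kappa$, by induction in reverse topological order. At the output every response vector is $\mathbf 1_Y$, and $N_\nu(\mathbf 1_Y)\le1$, so the claim holds. For any other relevant $w$, define the seminorm
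$$P(\mu)=\max_{\psi\in\mathcal T(\varphi,w)}|\langle r_{\psi,w},\mu\rangle| .$$

*Decomposition over children.* Let $u$ be a child of $w$. Let $x$ be an assignment to the wires before $u$, other than $w$, that agrees with the symbols fixed by $\varphi$. Write $G_{u,x}$ for the channel from the value of $w$ to the symbol drawn by the gate of $u$, with the other parents of $u$ set by $x$. Let $\varphi^{x,\tau}$ be $\varphi$ modified to fix those earlier wires to $x$ and $w$ to $\tau$.

To compare $\varphi[w\leftarrow\tau]$ with $\varphi[w\leftarrow\sigma]$, switch the children of $w$ from reading $\tau$ to reading $\sigma$, one at a time in topological order. Switching $u$ does not affect the law of the earlier values $x$. It changes the output probability by
$$\mathbb E_x\big\langle r_{\varphi^{x,\tau},u},\ \varphi_uG_{u,x}(\delta_\sigma-\delta_\tau)\big\rangle .$$
This is zero if $u$ is irrelevant or is fixed by $\varphi$. With $u$ ranging over the other children from now on, we obtain
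$$|r_{\varphi,w}(\sigma)-r_{\varphi,w}(\tau)|\le\sum_u\max_xN_{G_{u,x}(\delta_\sigma-\delta_\tau)}(r_{\varphi^{x,\tau},u}).\tag{5}$$

*Extending a path.* Fix $u,x,\tau$, write $G=G_{u,x}$, and let $\psi\in\mathcal T(\varphi^{x,\tau},u)$. For every $m\in\mathcal M$, the experiment $\psi[u\leftarrow m]$ belongs to $\mathcal T(\varphi,w)$. Put $R(\sigma,a)=C(\psi[w\leftarrow\sigma][u\leftarrow a])$. Since $\psi$ fixes all parents of $u$,
$$r_{\psi[u\leftarrow m],w}(\sigma)=\langle R(\sigma,\cdot),mG\delta_\sigma\rangle,\qquad R(\tau,\cdot)=r_{\psi,u}.\tag{6}$$

**Case a:** $C$ is shortcut-free. No wire after $u$ on the path of $\psi$ is a child of $w$, and every wire off that path is fixed. So $R(\sigma,\cdot)$ does not depend on $\sigma$. By (6), $\langle r_{\psi,u},mG\mu\rangle=\langle r_{\psi[u\leftarrow m],w},\mu\rangle$, and hence $N_{G\mu}(r_{\psi,u})\le P(\mu)$ for all $\mu\in V$. Define the seminorm
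$$F(\mu)=\sum_u\max_{x,\tau}N_{G_{u,x}\mu}(r_{\varphi^{x,\tau},u}).$$
For $\|\mu\|_1\le1$, the induction hypothesis gives $F(\mu)\le(\sum_u\kappa_u)P(\mu)^\theta$. By (5), $|r_{\varphi,w}(\sigma)-r_{\varphi,w}(\tau)|\le F(\delta_\sigma-\delta_\tau)$.

**Case b:** $\mathcal M$ is uniformly revealing, so $\theta=1$. Let $\mu=\delta_\sigma-\delta_\tau$. By (6),
$$\langle r_{\psi,u},mG\mu\rangle=\langle r_{\psi[u\leftarrow m],w},\mu\rangle-\sum_a(mG\delta_\sigma)(a)\,\langle r_{\psi[u\leftarrow a],w},\mu\rangle .$$
Thus $N_{G\mu}(r_{\psi,u})\le2P(\mu)$. The induction hypothesis is now homogeneous, so it applies to $G\mu$ whatever its norm. By (5), $|r_{\varphi,w}(\sigma)-r_{\varphi,w}(\tau)|\le F(\delta_\sigma-\delta_\tau)$ for the seminorm $F=2(\sum_u\kappa_u)P$.

In both cases Lemma B.3 applies with $f=r_{\varphi,w}$ and $\Lambda=2\sum_u\kappa_u$. Since $\max_mP(m\nu)=\max_{\psi\in\mathcal T(\varphi,w)}N_\nu(r_{\psi,w})$, this completes the induction. ∎

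Let $\mathcal E$ be the event that $\mathcal U$ contains every assignment of channels to every set of at most $d$ wires, and that all empirical event frequencies in Step 3 are within $\eta$ of their means. A union bound over at most $(n|\mathcal M|)^d$ patterns shows that the first condition fails with probability at most $1/6$. Hoeffding's inequality gives the same bound for the second. On $\mathcal E$, every residual in Step 4 satisfies $|\hat\rho-\rho|\le2\eta$.

**Lemma B.5.** *Assume $\mathcal E$ and the hypothesis of Lemma B.4. Every true row is accepted with its true parent set. If $p$ is accepted for $(w,S,z)$, then $|\rho(\varphi,w,p)|\le\varepsilon/n$ for every experiment $\varphi$ that fixes $S$ to $z$.*

*Proof.* A true row has zero residual by (1), so it is accepted.

For the second claim, the values $x$ of the wires before $w$ in $C$ have a law that does not depend on the channel at $w$. Conditioning on them has the same effect as fixing them. Hence $\rho(\varphi,w,p)$ is an average of residuals of experiments that fix these wires to $x$ and still fix $S$ to $z$. We may therefore assume that $\varphi$ fixes $\mathbf{Pa}(w)$.

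Let $g$ be the corresponding true row and put $\nu=(g-p)/2$. By (1), $|\rho(\varphi,w,p)|\le2N_\nu(r_{\varphi,w})$. This is zero if $w$ is irrelevant.

Otherwise let $\psi\in\mathcal T(\varphi,w)$. Its path, the parents of the wires on that path, and $S$ together contain at most $d$ wires. Choose $\psi'\in\mathcal U$ that agrees with $\psi$ on all of them. All parents off the path are fixed, so $r_{\psi',w}=r_{\psi,w}$. Also, $\psi'$ fixes $S$ and $\mathbf{Pa}(w)$ as $\varphi$ does. By (1) and acceptance,
$$2|\langle r_{\psi,w},m\nu\rangle|=|\rho(\psi'[w\leftarrow m],w,p)|\le4\eta\qquad\text{for all }m\in\mathcal M.$$
Lemma B.4 now gives $|\rho(\varphi,w,p)|\le2\kappa(2\eta)^\theta=\varepsilon/n$. ∎

We can now prove the theorem. Assume $\mathcal E$. Since true rows are accepted, induction shows that a wire whose longest incoming path in $C$ has $j$ edges is placed by round $j$. So Step 5 places all wires, and $H$ has fan-in $k$ and depth $D$.

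Fix an experiment $\varphi$ and an event $Y$. Let $w_1,\dots,w_n$ be a topological order of $H$, and let $x_1,\dots,x_n$ be the values obtained by running $H$ under $\varphi$. Let $\varphi^{(j)}$ be $\varphi$ modified to fix $w_1,\dots,w_j$ to $x_1,\dots,x_j$. Then $C(\varphi^{(0)})=C(\varphi)$. Since $\varphi^{(n)}$ fixes the output, $\mathbb E\,C(\varphi^{(n)})=H(\varphi)$.

Let $p_j$ be the row of $w_j$ in $H$ selected by $x_1,\dots,x_{j-1}$. Then
$$\mathbb E\big[C(\varphi^{(j-1)})-C(\varphi^{(j)})\,\big|\,x_1,\dots,x_{j-1}\big]=\rho(\varphi^{(j-1)},w_j,p_j).$$
By Lemma B.5, each term has absolute value at most $\varepsilon/n$. Summing gives $|C(\varphi)-H(\varphi)|\le\varepsilon$ for all $\varphi$ and $Y$.

The query bound follows from Steps 1–3. Step 4 solves $(ns)^{O(k)}$ linear programs, each with $s$ variables and $O(|\mathcal U|)$ constraints. This gives the time bound. ∎

## C Proof of Theorem 4.1

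We first set up three tools that are also used in Appendix D.

The *bit* of a wire is $1$ if its value is $1$, and $0$ otherwise. A *relay* is a subcircuit that reads the bits of one external *data wire* and of some external *variable wires*, and has one exit wire. Fix the bits $x$ of the variable wires and the channels on all wires of the relay. Its *gain* is
$$\Pr[\text{exit bit}=1\mid\text{data bit}=1]-\Pr[\text{exit bit}=1\mid\text{data bit}=0].$$
Unless stated otherwise, a gate reads only the bits of its parents and outputs $0$ or $1$. A channel placed after such a gate multiplies the gain up to that wire by a number in $[-1,1]$.

From a relay we form two circuits, $C_0$ and $C_1$. The variable wires and the data wire have no parents. The gates of the variable wires output $0$, and in $C_b$ the gate of the data wire outputs $b$. A new output wire draws $1$ with probability $\frac14+\frac y2$, where $y$ is the exit bit. A run of a learner *hits* a set $X$ of assignments if, during some query, the bits of the variable wires lie in $X$.

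**Lemma C.1.** *Suppose that the gain is at least $\pi>0$ for some $x$ and some choice of channels. Suppose also that its absolute value is at most $\ell$ for all $x\notin X$ and all choices of channels. A learner with accuracy $\pi/5$ that makes at most $T$ queries then hits $X$, when run on $C_0$, with probability at least $\frac13-\ell\sqrt T$.*

*Proof.* Some experiment separates $C_0$ from $C_1$ by at least $\pi/2$. So no hypothesis is accurate for both.

Abort the run at the first hit. For any query, the law of $x$ is the same in both circuits. Given $x\notin X$, the two output gates draw Bernoulli variables with parameters in $[\frac14,\frac34]$ that differ by at most $\ell/2$. Their KL divergence is at most $\frac{16}3(\ell/2)^2\le2\ell^2$, and the channel on the output cannot increase it. By convexity, the chain rule and Pinsker's inequality, the two runs, each stopped at the first hit, are within total variation distance $\ell\sqrt T$.

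Consider the event that the run is not aborted and its hypothesis is accurate for $C_0$. Under $C_0$ its probability is at least $\frac23-\Pr[\text{hit}]$. Under $C_1$ it is at most $\frac13$. The claim follows. ∎

**The DNF relay.** Given a DNF formula, build one chain of wires for each term. The first wire computes the AND of the data bit and the first literal. Each later wire computes the AND of the previous wire and the next literal. No variable is repeated within a term. Combine the ends of the chains by a binary tree of OR gates, using a constant wire if there are no terms.

If $x$ satisfies the formula and all channels are the identity, the exit bit equals the data bit. If $x$ does not satisfy it, every chain contains a gate that outputs $0$ whatever the data. The gain is then zero under all channels.

**The splitter.** Let $f\in[0,1]^\Sigma$ and $\nu\in V$ with $\|\nu\|_1\le2$. Write $\nu=p_1-p_0$ for distributions $p_0,p_1$. A *share wire* $w$ draws from $p_b$, where $b$ is the data bit. It has two children $u,u'$. Each reads the full value $\sigma$ of $w$ and independently outputs $1$ with probability $f(\sigma)$. These children are the data wires of two disjoint relays, with exit bits $y,y'$.

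Fix $x$ and all channels, and let $m$ be the channel on $w$. Given $\sigma$, the bits $y,y'$ are independent, with means
$$\alpha+af(\sigma)\qquad\text{and}\qquad\alpha'+a'f(\sigma).$$
Here $\alpha,\alpha'\in[0,1]$. The numbers $a,a'$ are the gains of the two relays, multiplied by factors in $[-1,1]$. These factors equal $1$ when the channels on $u,u'$ are the identity.

Changing $b$ from $0$ to $1$ therefore changes $\mathbb E\,y$ by $a\langle f,m\nu\rangle$, changes $\mathbb E\,y'$ by $a'\langle f,m\nu\rangle$, and changes $\mathbb E[yy']$ by
$$(\alpha a'+\alpha'a)\langle f,m\nu\rangle+aa'\langle f^2,m\nu\rangle.\tag{7}$$

Now suppose that $\mathcal M$ is not revealing. Then there are $\nu$, $f$ and $m^*\in\mathcal M$ with
$$N_\nu(f)=0,\qquad\Delta:=\langle f^2,m^*\nu\rangle>0 .$$
After scaling $\nu$ and applying an affine map to $f$, we may assume $\|\nu\|_1\le1$ and $f\in[0,1]^\Sigma$. By Lemma A.2(c), we may take their entries to be algebraic. Put $\beta=\Delta/8\le1/8$ and $J=\lceil8\Delta^{-2}\ln(1/\beta)\rceil$. These constants depend only on $\mathcal M$. The *honest* channels are $m^*$ on share wires and the identity elsewhere.

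**Lemma C.2.** *Every 3-CNF formula $\Phi$ with $q=2^i$ clauses has a relay of fan-in $2$, size $q^{O(1)}$ and depth $O(\log 2q)$ with the following properties.*

*(a) If $x$ satisfies $\Phi$, then under the honest channels the exit bit equals the data bit with probability at least $1-\beta$.*

*(b) If $x$ does not satisfy $\Phi$, the gain is zero under all channels.*

*(c) The circuits $C_0,C_1$ are shortcut-free.*

*Proof.* For one clause, use the DNF relay. Otherwise write $\Phi=\Phi_1\wedge\Phi_2$, with $q/2$ clauses in each part. Attach $J$ splitters to the data wire, each with its own copies of the relays for $\Phi_1$ and $\Phi_2$. Let $(y_j,y_j')$ be their exit bits. Add a decoder that outputs $1$ exactly when
$$\frac1J\sum_jy_jy_j'>\langle f^2,m^*p_0\rangle+\frac\Delta2 .$$
The decoder is a fixed Boolean function of $2J$ bits, and we implement it by a layered circuit of fan-in $2$. Each level of the recursion multiplies the size by $O(J)$ and adds a constant to the depth.

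(a) In each splitter, both children of the share wire equal $1$ with probability $\langle f^2,m^*p_0\rangle+b\Delta$. By induction, $\mathbb E[y_jy_j']$ is within $2\beta=\Delta/4$ of this number. The splitters are independent given $b$ and $x$. By Hoeffding's inequality, the decoder errs with probability at most $e^{-J\Delta^2/8}\le\beta$.

(b) One of $\Phi_1,\Phi_2$ is false, so by induction $aa'=0$ in every splitter. Also $\langle f,m\nu\rangle=0$ for every $m\in\mathcal M$. By the computation leading to (7), none of $\mathbb E\,y_j$, $\mathbb E\,y_j'$ and $\mathbb E[y_jy_j']$ depends on $b$. These three numbers determine the law of $(y_j,y_j')$. By independence, the joint law of all inputs to the decoder does not depend on $b$. The gain is therefore zero, whatever channels are used inside the decoder.

(c) It suffices to check that no child of a wire is a descendant of another child of the same wire. The children of a variable wire lie in different chains, and no chain is reachable from another. The children of a data wire or a share wire start parallel branches. The children of a wire that feeds a decoder, or lies inside one, belong to a single layer of a decoder. Every other wire has at most one child. ∎

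Let $n\ge q$ be the number of wires in $C_0$. Round each row to a dyadic distribution within total variation distance $2^{-n}/(2n)$. This takes polynomial time, because the entries are fixed algebraic numbers. It changes every gain by at most $2^{-n}$. For satisfiable $\Phi$, Lemma C.1 therefore applies with $\pi=1/2$, $\ell=2^{-n}$, and $X$ the set of satisfying assignments.

*Part (a) of the theorem.* Given $\Phi$, repeat clauses until their number is a power of two, and build $C_0$. Run the learner, answering each query by sampling all the wires. Accept if the bits of the variable wires ever satisfy $\Phi$. An unsatisfiable formula is never accepted. By Lemma C.1, a satisfiable one is accepted with probability at least $\frac13-o(1)$. Hence 3-SAT is in RP.

*Part (b) of the theorem.* For $x^*\in\{0,1\}^q$, let $\Phi$ be the conjunction of $q$ unit clauses whose only solution is $x^*$. The graph does not depend on $x^*$. For a nonadaptive learner, neither does the law of the assignments that occur during its queries. So for some $x^*$ the probability of a hit is at most $T2^{-q}$. Lemma C.1 gives $T2^{-q}+2^{-n}\sqrt T\ge\frac13$, and hence $T=\Omega(2^q)=2^{n^{\Omega(1)}}$. ∎

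## D Proof of Theorem 4.2

We first show that splitters with small leakage can be found efficiently.

**Lemma D.1.** *Suppose that $\mathcal M$ is not uniformly revealing. For every sufficiently small $\lambda>0$, one can find in time $\mathrm{poly}(1/\lambda)$ dyadic vectors $\nu\in V$ and $f\in[0,1]^\Sigma$, and a channel $m^*\in\mathcal M$, such that $\|\nu\|_1\le2$ and*
$$\Delta:=\langle f^2,m^*\nu\rangle=N_\nu(f^2)\ge\lambda^{O(1)},\qquad N_\nu(f)\le\lambda\Delta .$$

*Proof.* Let $g(\lambda)$ be the maximum of $N_\nu(f^2)$ subject to $\|\nu\|_1\le1$, $f\in[0,1]^\Sigma$ and $N_\nu(f)\le\frac\lambda2N_\nu(f^2)$. This function is semialgebraic. It is positive because $\mathcal M$ is not uniformly revealing. By Lemma A.2(b), $g(\lambda)\ge\lambda^e$ for small $\lambda$.

Round a maximizer to a dyadic grid in $V\times[0,1]^\Sigma$ of mesh $\Theta(\lambda^{e+2})$. Both $N_\nu(f)$ and $N_\nu(f^2)$ change by $O(\lambda^{e+2})$. For small $\lambda$, the rounded point has $\|\nu\|_1\le2$, $N_\nu(f^2)\ge\lambda^e/2$ and $N_\nu(f)\le\lambda N_\nu(f^2)$.

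The dimension is constant, so exhaustive search finds such a point in time $\mathrm{poly}(1/\lambda)$. Choose $m^*$ attaining $N_\nu(f^2)$, and change the sign of $\nu$ if needed. ∎

Given a 3-CNF formula $\Phi$ of sufficiently large size $q$, compute the tests of Lemma A.3. Let $X$ be the set of assignments that pass more than a $1/q$ fraction of them. Membership in $X$ can be checked in polynomial time, and $X$ is empty if $\Phi$ is unsatisfiable.

We construct relays $\mathcal R_j$ and numbers $\pi_j\ge4\ell_j>0$ with two properties:

- For $x\notin X$ and all channels, the gain of $\mathcal R_j$ has absolute value at most $\ell_j$.
- If $x$ passes every test, some choice of channels gives gain at least $\pi_j$.

**Defining $\mathcal R_0$.** Write each test as a DNF formula with $q^{O(1)}$ terms, and attach its DNF relay to the data wire. Combine the exits by a complete binary tree in which each gate outputs the bit of a uniformly random parent. Such a gate averages the gains of its two parents.

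Under any channels, the absolute gain is thus at most the fraction of tests that $x$ passes. Under identity channels, the gain equals that fraction. So we may take $\ell_0=1/q$ and $\pi_0=1$. The size is $q^{O(1)}$ and the depth is $O(\log q)$.

**Defining $\mathcal R_{j+1}$.** Apply Lemma D.1 with $\lambda=\ell_j/4$, and call the resulting value $\Delta_j$. Use the corresponding splitter with two copies of $\mathcal R_j$, and let the exit wire compute the AND of their exit bits. For $x\notin X$, equation (7) bounds the absolute gain by
$$2\ell_j\lambda\Delta_j+\ell_j^2\Delta_j\le2\Delta_j\ell_j^2=:\ell_{j+1}.$$

If $x$ passes every test, give both copies the same channels, with gain $a\ge\pi_j\ge4\lambda$. Use $m^*$ on the new share wire and the identity on the other new wires. By (7), the gain is at least
$$\Delta_j(a^2-2a\lambda)\ge\tfrac12\Delta_j\pi_j^2=:\pi_{j+1}.$$
It follows that
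$$\pi_j/\ell_j=4\,(q/4)^{2^j}.\tag{8}$$

Fix $j$, and let the hidden constants below depend on it. By induction, $\ell_j$ and $\pi_j$ are at least $q^{-O(1)}$, so $\mathcal R_j$ can be built in polynomial time. The circuits $C_0,C_1$ formed from it have fan-in $2$. They are shortcut-free by the argument of Lemma C.2(c). Their size and depth satisfy $n2^D=O(q^{c_0})$, where the exponent $c_0$ does not depend on $j$.

Choose $j$ with $2^{j+1}>c_0c$, and run the assumed learner on $C_0$ with $\varepsilon=\pi_j/5$. Its time bound $T$ is polynomial in $q$. By (8),
$$\ell_j^2\,T=O\big(q^{\,c_0c-2^{j+1}}\log^cq\big)=o(1).$$
Accept if the run hits $X$. An unsatisfiable formula is never accepted. By Lemma C.1, a satisfiable one is accepted with probability at least $\frac13-o(1)$. Hence NP = RP. ∎

## E Proof of Theorem 5.1

We begin with a sufficient condition.

**Lemma E.1.** *If $L(\nu)=V$ for every nonzero $\nu\in V$, then $\mathcal M$ is uniformly revealing.*

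*Proof.* Write $\mathrm{osc}(f)=\max f-\min f$. By hypothesis, $N_\nu(f)>0$ whenever $\nu\ne0$ and $f$ is nonconstant. Compactness and homogeneity then give $\|\nu\|_1\,\mathrm{osc}(f)\lesssim N_\nu(f)$. For $f\in[0,1]^\Sigma$, we also have $N_\nu(f^2)\le\|\nu\|_1\,\mathrm{osc}(f^2)\le2\|\nu\|_1\,\mathrm{osc}(f)$. ∎

**Part (a).** For $s=2$ the space $V$ is one-dimensional, so Lemma E.1 applies. For $s\ge3$, take $\nu=\delta_0-2\delta_1+\delta_2$ and $f(\sigma)=\sigma$. Then $N_\nu(f)=0$ and $N_\nu(f^2)=2$.

**Part (b).** Let $\nu\ne0$ and $a\ne b$. The map that sends $\{\sigma:\nu(\sigma)>0\}$ to $a$, and all other symbols to $b$, takes $\nu$ to a positive multiple of $\delta_a-\delta_b$. So $L(\nu)=V$, and Lemma E.1 applies.

**Part (c).** We use the known fact that a permutation group $\Gamma$ acts irreducibly on the real space $V$ exactly when it is transitive on unordered pairs (see [6]). Here is a short proof.

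By polarization and a dimension count, the map $Q\mapsto(Q(\delta_a-\delta_b))_{\{a,b\}}$ identifies quadratic forms on $V$ with functions on unordered pairs. So the dimension of the space of invariant forms equals the number of orbits on pairs. This dimension is one exactly when $V$ is irreducible. Indeed, the eigenspaces of an invariant form are invariant subspaces, and the orthogonal projection onto an invariant subspace defines an invariant form.

If $V$ is irreducible, then $L(\nu)=V$ for all $\nu\ne0$, and Lemma E.1 applies. Otherwise $V=V_1\oplus V_2$ for nonzero, orthogonal, invariant subspaces $V_1,V_2$.

Suppose that the injection set were revealing. Each $V_i$ is the sum of the spaces $L(\nu)$ over $\nu\in V_i$. By Observation 2.2, it is spanned by differences $\delta_a-\delta_b$, which we view as the edges of a graph on $\Sigma$. Orthogonality forces each edge of the first graph to be disjoint from each edge of the second. Their union is then disconnected and cannot span $V$, a contradiction.

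**Part (d).** Let $\nu=(s-1)\delta_0-\sum_{\sigma\ne0}\delta_\sigma$. Its sum over any nonempty proper subset of $\Sigma$ is nonzero, so $W(\nu)$ contains no indicator of such a subset. If $\mathcal M$ is revealing, Observation 2.2 implies that $W(\nu)$ consists only of the constants. Hence $\dim L(\nu)=s-1$. The identity contributes one dimension and the constant maps contribute none, so there are at least $s-2$ soft channels.

For the construction, let $E_a$ send $a$ to $0$ and fix the other symbols, for $a=1,\dots,s-2$. For every $\nu\in V$,
$$\nu-E_a\nu=\nu(a)(\delta_a-\delta_0),\qquad\nu-\sum_{a=1}^{s-2}(\nu-E_a\nu)=\nu(s-1)(\delta_{s-1}-\delta_0).$$
So $|\nu(a)|\,|f(a)-f(0)|\le2sN_\nu(f)$ for every $a\in\Sigma$. Each nonconstant channel in this set either fixes a given symbol or sends it to $0$. For $f\in[0,1]^\Sigma$, it follows that
$$N_\nu(f^2)\le\sum_a|\nu(a)|\,|f(a)^2-f(0)^2|\le4s^2N_\nu(f).$$

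**Part (e).** The soft channel takes $\nu$ to $\nu(2)(\delta_1-\delta_0)$. If $\nu(2)\ne0$, then $L(\nu)=V$. Otherwise $L(\nu)$ is zero or is spanned by $\delta_1-\delta_0$. By Observation 2.2, the set is revealing.

For $\gamma\in(0,1)$, take $f=(0,\gamma,1)$ and $\nu=\delta_1-(1-\gamma)\delta_0-\gamma\delta_2$. Then $N_\nu(f)=\gamma^2$, while $N_\nu(f^2)\ge\gamma(1-\gamma)$. The ratio is unbounded as $\gamma\to0$, so the set is not uniformly revealing. ∎
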